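# A Trained Pole Is Worth Two Frozen Poles: Hankel Singular Values of Gaussian State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state matrix is the part of a state-space model (SSM) that is hardest to initialize and train. Freezing it turns the fit of a linear layer into least squares, at some price in expressiveness. We determine this price when the target system is Gaussian with an arbitrary covariance. For a centered circular complex Gaussian target and any $\eta>0$, one frozen system with $(2+\eta)k$ states comes within a constant factor of the expected loss of the best $k$-state system chosen after seeing the target. The factor $2$ is optimal. For every Gaussian target and white inputs, $\mathcal O(k/\epsilon^3)$ frozen states come within a factor $1+\epsilon$. No constant depends on the order or the memory length of the target. These results rest on a new law for random Hankel operators, which bounds each singular value from below by a deterministic one of about twice the index. As an application, we prove that HiPPO-LegS has a high numerical rank.

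## 1 Introduction

State-space models (SSMs) such as S4 and S4D [12, 13] process each channel of a sequence with a linear, time-invariant (LTI) system. After discretization, and without the skip connection, it reads

$$
\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf Bu_t,\qquad y_t=\mathbf C\mathbf x_t .
$$

The output is linear in the readout $\mathbf C$. It is nonlinear in the eigenvalues of $\mathbf A$, called the poles, and it is very sensitive to them when the memory is long.

Yu, Mahoney, and Erichson [31] proposed to measure the expressiveness of such a system by its Hankel singular values. They proved that these decay quickly for one random ensemble, with independent poles, and slowly for another, with independent Markov parameters. For the HiPPO initialization, they observed slow decay experimentally. They also found that training an LTI system can do better or worse than leaving it frozen. Their remedy, HOPE, is a linear parameterization: for a given sampling period, all of its poles are frozen at one point.

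This leaves two general questions. Which random systems have large Hankel singular values? And how much is lost by giving up trainable poles?

We answer both for Gaussian systems. We show that the $k$th Hankel singular value of a circular Gaussian system lies, up to constants and a logarithm, between the $k$th and roughly the $2k$th singular value of one deterministic operator. We then show that roughly $2k$ frozen poles, chosen from the distribution of the target, compete with the best $k$ poles chosen for each target. A $k$-state system has $2k$ degrees of freedom. Hence, parameter for parameter, a suitable linear model loses only a constant factor against the global optimum of the nonconvex one.

**Related Work.** Random Hankel and Toeplitz matrices with independent entries have been studied in the bulk [5, 7], at the top of the spectrum [20, 28], and at the bottom [21]. The Markov parameters of an SSM are instead strongly correlated, and its singular values can span many orders of magnitude. Noncommutative Khintchine inequalities [26] and the theory of Schatten-class Hankel operators [24] allow correlations, but they control sums of powers of singular values. Our lower bound controls each singular value, at any scale. It holds around any mean, like the smoothed bound of [27] for unstructured matrices. A related phenomenon is used in [15], where a few random projections of a vector-valued function serve to find its poles.

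Frozen poles underlie reservoir computing [17] and orthonormal basis function models [16], and spectral SSMs [2] use frozen filters. Gaussian priors on impulse responses are standard in system identification [25]. Lower bounds for free poles are known for particular targets [3, 29], and [4] gives a minimax formula for the optimal error. The factor $2$ also appears in Parfenov's theorem [22]: for analytic targets, free poles double the exponent of convergence along a subsequence. Theorem 2 can be read as a nonasymptotic converse for random targets. Linear and nonlinear approximation of random functions in a fixed basis were compared in [8]. We know of no earlier comparison of free and frozen poles that holds for every covariance.

**Contributions.**

1. We bound every Hankel singular value of a Gaussian system from both sides (Theorem 1). For a random readout, the bounds are computed from two Lyapunov equations.
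2. We prove that $(2+\eta)k$ frozen poles match $k$ trained poles up to a constant factor in the loss (Theorem 2), and that $\mathcal O(k/\epsilon^3)$ match them up to $1+\epsilon$ (Theorem 3). The factor $2$, the slack $\epsilon$, and a restriction on the distribution are all necessary (Theorem 4).
3. We deduce that HiPPO-LegS has a numerical rank proportional to its size, and that noise protects the singular values of HOPE around every parameter vector.

## 2 Preliminaries

Let $L^2$ be taken over the unit circle with normalized arc length. Let $H^2$ and $H^2_-$ be the closed spans of $\{z^j\}_{j\ge0}$ and $\{z^j\}_{j<0}$, let $P_-$ be the orthogonal projection onto $H^2_-$, and let $H^\infty=H^2\cap L^\infty$. We refer to [10] for standard facts on these spaces. We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm and $C$ for absolute constants.

We identify a system with its transfer function $G(z)=\sum_{t\ge0}h_tz^{-t-1}$, where $h_t=\mathbf C\mathbf A^t\mathbf B$. Let $\mathcal R_k$ be the set of transfer functions of asymptotically stable systems with at most $k$ complex states. A *rational system* is an element of some $\mathcal R_k$.

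For $G\in L^\infty$, the Hankel operator $H_G:H^2\to H^2_-$ is $H_Gv=P_-(Gv)$. Its matrix $(h_{i+j})$ is symmetric, and its rank is at most $k$ if $G\in\mathcal R_k$. Its singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$, and its $\epsilon$-rank is the number of $j$ with $\sigma_j>\epsilon\sigma_1$. For $\varphi\in H^\infty$, put $T_\varphi v=\varphi v$ on $H^2$ and $S_\varphi y=P_-(\varphi y)$ on $H^2_-$. Then

$$
S_\varphi H_G=H_GT_\varphi=H_{\varphi G},\qquad S_\varphi S_\psi=S_{\varphi\psi},\qquad \|S_\varphi\|\le\|\varphi\|_\infty. \tag{1}
$$

We encode poles $a_1,\dots,a_K$ in the open unit disk by the Blaschke product $\theta(z)=\prod_j(z-a_j)/(1-\bar a_jz)$ of degree $K$. The operator $T_\theta$ is an isometry whose range has codimension $K$. If we freeze a controllable pair $(\mathbf A,\mathbf B)$ with these poles and vary $\mathbf C$, we obtain the linear space

$$
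\mathcal K_\theta=\Big\{p(z)\big/\textstyle\prod_j(z-a_j):\deg p<K\Big\}=\ker S_\theta .
$$

The orthogonal projection of $G\in H^2_-$ onto $\mathcal K_\theta$ is $G-\bar\theta S_\theta G$. The set $\mathcal R_k$ is the union of the $\mathcal K_\theta$ with $\deg\theta\le k$.

We use the Adamyan–Arov–Krein (AAK) theorem for one input and several outputs [1, 11].

> *Let $G_1,\dots,G_N$ be rational systems, and let $s_1^2\ge s_2^2\ge\cdots$ be the eigenvalues of $M=\sum_iH_{G_i}^*H_{G_i}$. For every $k\ge0$, there are a Blaschke product $\theta$ of degree at most $k$ and functions $E_i\in L^\infty$ with $\theta G_i-E_i\in H^\infty$ and $\sum_i|E_i|^2\le s_{k+1}^2$ almost everywhere. In particular, $\|T_\theta^*MT_\theta\|\le s_{k+1}^2$.*

The usual statement approximates the column $(G_i)$ uniformly by a $k$-state system plus a bounded analytic function. Multiplying by the Blaschke product of the $k$ poles gives the form above.

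A *Gaussian system* is a random function

$$
G=G_0+\sum_{i\ge1}g_iG_i, \tag{2}
$$

where the $G_i$ are deterministic and the $g_i$ are independent standard Gaussians, either all real or all complex. It is *circular* if the $g_i$ are complex, with density $e^{-|g|^2}/\pi$, and *centered* if $G_0=0$. Every circular system can also be written with real coefficients.

## 3 Hankel Singular Values at Initialization: One Readout Sees Half of the State

In this section, the sum (2) is finite and all $G_i$ are rational. Define

$$
M=\mathbb E\big[H_{G-G_0}^*H_{G-G_0}\big]=\sum_{i\ge1}H_{G_i}^*H_{G_i},
$$

and let $s_1^2\ge s_2^2\ge\cdots$ be its eigenvalues.

The main example is a fixed pair $(\mathbf A,\mathbf B)$ with a standard Gaussian readout $\mathbf C$. Then the $s_j$ are the Hankel singular values of $(\mathbf A,\mathbf B,\mathbf I)$, the system that outputs its entire state. That is, the $s_j^2$ are the eigenvalues of $\mathbf P\mathbf Q$, where

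$$
\mathbf P=\mathbf A\mathbf P\mathbf A^*+\mathbf B\mathbf B^*,\qquad \mathbf Q=\mathbf A^*\mathbf Q\mathbf A+\mathbf I .
$$

**Theorem 1.** Let $G$ be a circular Gaussian system as above, and let $k\ge0$.

(a) For every mean $G_0$, every integer $K>2k$, and every $\delta>0$,

$$
\mathbb P\big(\sigma_{k+1}(H_G)\le\delta\big)\cdot\sum_{j=2k+1}^{K}s_j^2\;\le\;4K\delta^2 .
$$

(b) If $G$ is centered and $M$ has rank at most $n$, then for every $t>0$,

$$
\mathbb P\big(\sigma_{k+1}(H_G)>t\,s_{k+1}\big)\le2ne^{-t^2/2}.
$$

The proof is in Appendix A. For $k\ge1$, the choice $K=3k$ shows that a centered system satisfies

$$
t\,s_{3k}\le\sigma_{k+1}(H_G)\le2\sqrt{\ln n}\;s_{k+1}
$$

with probability at least $1-12t^2-2/n$. There is no assumption on the location or separation of the poles, or on the conditioning of $\mathbf A$. If the poles are themselves random, the theorem applies conditionally on them.

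Real coefficients cost one more factor of two in the index. Let $G'$ be an independent copy of $G$, and apply (a) to $(G+iG')/\sqrt2$ with $2k$ and $6k$ in place of $k$ and $K$. Weyl's inequality gives $\mathbb P(\sigma_{k+1}(H_G)<t\,s_{6k})^2\le24t^2$.

Part (a) depends on the Hankel structure. For a Gaussian vector $g$, the symmetric matrix $X=ge_1^\top+e_1g^\top$ has rank at most two, although $\mathbb EX^*X\succeq I$.

## 4 Frozen Poles versus Trained Poles

We now regard $G$ as a task to be learned. Let the input be stationary, with an absolutely continuous spectral measure $\mu\neq0$. The mean-square output error of a model $R$ is $\|G-R\|_\mu^2=\int|G-R|^2d\mu$.

Let $\gamma$ be the norm of $P_-$ on $L^2(\mu)$, which we assume to be finite. White inputs have $\gamma=1$. In general, $\gamma<\infty$ exactly when the spectral density is a Muckenhoupt $A_2$ weight [10]. This includes the long-memory densities $|1-z|^{-2d}$ with $0<d<1/2$.

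The sum (2) may now be infinite. We only require that the $G_i$ lie in the closed span of $\{z^j\}_{j<0}$ in $L^2(\mu)$ and that $\sum_i\|G_i\|_\mu^2<\infty$. This covers every Gaussian measure on that space. Define the *trained loss* and the *frozen loss* by

$$
\mathcal L_k(G)=\inf_{R\in\mathcal R_k}\|G-R\|_\mu^2,\qquad
\mathcal F_K(G)=\inf_{\deg\theta\le K}\ \mathbb E\min_{R\in\mathcal K_\theta}\|G-R\|_\mu^2 .
$$

The trained model sees the task and then finds the global optimum over $(\mathbf A,\mathbf B,\mathbf C)$, with no bound on its weights. The frozen model commits to $(\mathbf A,\mathbf B)$ in advance and fits only $\mathbf C$. In an orthonormal basis of $\mathcal K_\theta$, this is a least-squares problem with condition number one.

### 4.1 Twice as Many Frozen Poles Suffice

**Theorem 2.** Let $G$ be a Gaussian system and $k\ge1$.

(a) Suppose $G$ is circular. Let $K\ge2k$ and $\kappa=(K+1)/(K+1-2k)$. For every $\delta>0$,

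$$
\mathbb P\big(\mathcal L_k(G)<\delta^2\big)\cdot\mathcal F_K(G-G_0)\le5\cdot10^4\,\gamma^2\kappa^2\delta^2. \tag{3}
$$

Consequently,

$$
\mathcal F_K(G-G_0)\le10^5\,\gamma^2\kappa^2\;\mathbb E\mathcal L_k(G). \tag{4}
$$

(b) For every Gaussian system, with real or complex coefficients and any mean,

$$
\mathcal F_{7k}(G)\le C\gamma^2\,\mathbb E\mathcal L_k(G).
$$

The proof is in Appendix B. We have not optimized the constants. If $K\ge(2+\eta)k$, then $\kappa\le1+2/\eta$, so the ratio of the two losses is bounded independently of $k$ and of the covariance. The bound is multiplicative, so it remains informative when both losses are exponentially small. Inequality (3) adds that the trained model is rarely much better than the frozen loss.

### 4.2 More Frozen Poles Remove the Constant

**Theorem 3.** Suppose the input is white. For every Gaussian system $G$, every $k\ge1$, and every $0<\epsilon<1$, there is a $K\le Ck/\epsilon^3$ with

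$$
\mathcal F_K(G)\le(1+\epsilon)\,\mathbb E\mathcal L_k(G).
$$

The proof is in Appendix C. Thus, on Gaussian tasks, a constant factor in the state size recovers all but one percent of the optimal loss, however long the memory is.

### 4.3 The Factor Two Is Optimal

**Theorem 4.** Suppose the input is white, and let $k\ge1$.

(a) There are centered circular Gaussian systems $G^{(\eta)}$ such that, as $\eta\to0$, we have $\mathbb E\mathcal L_k/\mathcal F_{2k-1}\to0$, and $\sigma_{k+1}/s_{2k}\to0$ almost surely.

(b) If $0<\epsilon<1$ and $\mathcal F_K\le(1+\epsilon)\mathbb E\mathcal L_k$ for all Gaussian systems, then $K\ge k(\ln(1/\epsilon)-1)$.

(c) For every $K\ge1$, there is a non-Gaussian random system with $\mathbb E\|G\|_2^2=1$, $\mathcal L_1(G)=0$, and $\mathcal F_K(G)\ge1/2$.

The proof is in Appendix D. By Theorem 2(a) and Theorem 4(a), the threshold for centered circular systems is exact: the ratio $\mathcal F_K/\mathbb E\mathcal L_k$ is bounded over all of them if and only if $K\ge2k$. The reason is that moving a pole slightly has the same first-order effect as doubling it.

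## 5 Examples and Discussions

**Example I: HiPPO-LegS Has a High Numerical Rank.** The continuous-time HiPPO-LegS pair of size $n$ is indexed by $0\le j,l<n$. It has $\mathbf B_j=\sqrt{2j+1}$, and $\mathbf A$ is lower triangular with $\mathbf A_{jj}=-(j+1)$ and $\mathbf A_{jl}=-\mathbf B_j\mathbf B_l$ for $l<j$.

**Corollary 5.** Let $n\ge27$ and $\epsilon>0$, and let $\mathbf C$ be a standard complex Gaussian vector. With probability at least $1-384\epsilon^2-2/n$, the $(\epsilon/\sqrt{\ln n})$-rank of the HiPPO-LegS system exceeds $n/27$.

The proof is in Appendix E. This is the same order of rank, at the same tolerance, as [31, Theorem 3] obtains for HOPE.

**Example II: Noise Protects HOPE Everywhere.** Let the $n$ Markov parameters be $\mathbf h=\mathbf h^\circ+\eta g$, where $g$ is standard complex Gaussian and $\mathbf h^\circ$ is arbitrary. For instance, $\mathbf h$ may result from a noisy gradient step on any loss. Here $s_j^2=\eta^2(n+1-j)$, so Theorem 1(a) with $K=n$ gives

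$$
\mathbb P\big(\sigma_{\lfloor n/4\rfloor+1}\le t\eta\sqrt n\big)\le32t^2 .
$$

This bound on the absolute singular values does not depend on $\mathbf h^\circ$, and therefore not on the history of training.

**Example III: Where HOPE's Poles Are the Right Ones.** Let the input be white. Let the $h_t$ be independent centered circular Gaussians with summable, nonincreasing variances $\nu_t$. The best $K$-dimensional subspace is spanned by the first $K$ coordinates. It is $\mathcal K_\theta$ with $\theta=z^K$, which is HOPE with unit sampling period. By (4),

$$
10^{-6}\sum_{t\ge3k}\nu_t\le\mathbb E\mathcal L_k(G)\le\sum_{t\ge k}\nu_t .
$$

On these tasks, HOPE with $3k$ parameters is within a constant factor of every $k$-state system.

## 6 Conclusion

We showed that the Hankel singular values of a Gaussian system are governed by its covariance, up to a dilation of the index. We used this to show that trainable poles save only a constant factor in the state size on Gaussian tasks. By Theorem 4(c), the saving can be unbounded for other distributions.

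Our results concern one linear layer with stationary inputs, and the frozen poles depend on the mean and covariance of the task. We have not determined the optimal factor for real or noncentered tasks, or the optimal dependence on $\epsilon$.

## References

[1] V. M. Adamyan, D. Z. Arov, M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR-Sb.* 15, 1971.

[2] N. Agarwal, D. Suo, X. Chen, E. Hazan. Spectral state space models. arXiv:2312.06837.

[3] L. Baratchart, S. Chevillard, T. Qian. Minimax principle and lower bounds in $H^2$-rational approximation. arXiv:1501.01161.

[4] L. Baratchart, F. Seyfert. An $L^p$ analog to AAK theory for $p\ge2$. *J. Funct. Anal.* 191, 2002.

[5] R. Basu, A. Bose, S. Ganguly, R. S. Hazra. Spectral properties of random triangular matrices. arXiv:1110.1062.

[6] J. Bourgain. New Banach space properties of the disc algebra and $H^\infty$. *Acta Math.* 152, 1984.

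[7] W. Bryc, A. Dembo, T. Jiang. Spectral measure of large random Hankel, Markov and Toeplitz matrices. *Ann. Probab.* 34, 2006.

[8] A. Cohen, J.-P. d'Ales. Nonlinear approximation of random functions. *SIAM J. Appl. Math.* 57, 1997.

[9] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37, 1962.

[10] J. B. Garnett. *Bounded Analytic Functions.* Springer, 2007.

[11] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control* 39, 1984.

[12] A. Gu, K. Goel, C. Ré. Efficiently modeling long sequences with structured state spaces. *ICLR*, 2022.

[13] A. Gu, A. Gupta, K. Goel, C. Ré. On the parameterization and initialization of diagonal state space models. *NeurIPS*, 2022.

[14] A. Gu, I. Johnson, A. Timalsina, A. Rudra, C. Ré. How to train your HiPPO. *ICLR*, 2023.

[15] S. Güttel, D. Kressner, B. Vandereycken. Randomized sketching of nonlinear eigenvalue problems. *SIAM J. Sci. Comput.* 46, 2024.

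[16] P. Heuberger, P. Van den Hof, B. Wahlberg (eds.). *Modelling and Identification with Rational Orthogonal Basis Functions.* Springer, 2005.

[17] H. Jaeger. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001.

[18] S. V. Kislyakov. Interpolation of $H^p$-spaces: some recent developments. *Israel Math. Conf. Proc.* 13, 1999.

[19] G. A. Latham, B. D. O. Anderson. Frequency-weighted optimal Hankel-norm approximation of stable transfer functions. *Systems Control Lett.* 5, 1985.

[20] A. Onatski. Precise asymptotics for the norm of large random rectangular Toeplitz matrices. arXiv:2509.04349.

[21] A. Onatski, V. Kargin. The smallest singular value of large random rectangular Toeplitz and circulant matrices. arXiv:2412.17091.

[22] O. G. Parfenov. Estimates of the singular numbers of the Carleson imbedding operator. *Math. USSR-Sb.* 59, 1988.

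[23] A. A. Pekarskii. Inequalities of Bernstein type for derivatives of rational functions, and inverse theorems of rational approximation. *Math. USSR-Sb.* 52, 1985.

[24] V. V. Peller. *Hankel Operators and Their Applications.* Springer, 2003.

[25] G. Pillonetto, G. De Nicolao. A new kernel-based approach for linear system identification. *Automatica* 46, 2010.

[26] G. Pisier, É. Ricard. The non-commutative Khintchine inequalities for $0<p<1$. *J. Inst. Math. Jussieu* 16, 2017.

[27] A. Sankar, D. A. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* 28, 2006.

[28] A. Sen, B. Virág. The top eigenvalue of the random Toeplitz matrix and the sine kernel. *Ann. Probab.* 41, 2013.

[29] Y. Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816.

[30] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

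[31] A. Yu, M. W. Mahoney, N. B. Erichson. HOPE for a robust parameterization of long-memory state space models. arXiv:2405.13975.

## Appendix

Appendices A–D prove Theorems 1–4 in order, and Appendix E proves Corollary 5. The two lemmas in Appendix A are used again in Appendix B.

## A Proof of Theorem 1

Flanders [9] observed that in a linear space of matrices, every member vanishes when compressed between the left and right kernels of a member of maximal rank. We use a quantitative form of this idea, in three steps.

1. We show that a Gaussian matrix has little variance between its own approximate kernels.
2. We show that removing $k$ poles on one side and $k$ dimensions on the other removes at most $2k$ eigenvalues of $M$.
3. We connect the two statements by the AAK theorem.

**Lemma 1.** Let $X_0,\dots,X_N$ be linear maps from an $m$-dimensional Hilbert space to a Hilbert space. Let $X=X_0+\sum_ig_iX_i$, with independent standard complex Gaussians $g_i$. Let $Q$ be the spectral projection of $X^*X$ for $[0,1]$. Suppose that at every outcome in an event $\mathcal E$ there is an operator $S$, which may depend on the outcome, with

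$$
\|S\|\le1,\qquad\|SX\|\le1,\qquad\sum_{i\ge1}\|SX_iQ\|_F^2\ge c .
$$

Then $c\,\mathbb P(\mathcal E)\le4m$.

*Proof.* Put $U=(I+X^*X)^{-1}$, $W=(I+XX^*)^{-1}=I-XUX^*$, and $\Phi(g)=\ln\det(I+X^*X)$. The Wirtinger derivatives of $\Phi$ are

$$
\partial_i\Phi=\operatorname{tr}(UX^*X_i),\qquad\bar\partial_j\partial_i\Phi=\operatorname{tr}(UX_j^*WX_i).
$$

Thus $\Phi$ is plurisubharmonic, and $\bar\partial_i\partial_i\Phi=\|W^{1/2}X_iU^{1/2}\|_F^2$. All first and second derivatives of $\Phi$ are bounded, which justifies the differentiations below.

Let $\Psi(\zeta)=\mathbb E\Phi(e^\zeta g)$. This function is subharmonic on $\mathbb C$. By rotation invariance of $g$, it depends only on $\operatorname{Re}\zeta$, so it is convex on $\mathbb R$. Since $\Phi\le m\ln(1+\|X\|^2)$, we have $\Psi(s)\le2ms+\text{const}$ for $s\ge0$. Convexity then forces $\Psi'(0)\le2m$. Gaussian integration by parts, $\mathbb E\bar\partial_iF=\mathbb Eg_iF$, gives

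$$
\mathbb E\sum_i\|W^{1/2}X_iU^{1/2}\|_F^2=\operatorname{Re}\mathbb E\sum_ig_i\partial_i\Phi=\tfrac12\Psi'(0)\le m. \tag{5}
$$

On $\mathcal E$, we have $\|SW^{-1/2}\|^2=\|SS^*+SXX^*S^*\|\le2$ and $\|U^{-1/2}Q\|^2\le2$. Hence $\|SX_iQ\|_F^2\le4\|W^{1/2}X_iU^{1/2}\|_F^2$. The sum inside the first expectation in (5) is therefore at least $c/4$ on $\mathcal E$. ∎

Call a finite-rank operator $M\succeq0$ on $H^2$ *fading* if $T_\beta^*MT_\beta\preceq M$ for every finite Blaschke product $\beta$. By (1), we have $\|H_GT_\beta v\|=\|S_\beta H_Gv\|\le\|H_Gv\|$. So every finite-rank operator of the form $\sum_iH_{G_i}^*H_{G_i}$ is fading.

**Lemma 2.** Let $M$ be fading, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $\mathcal V$ be spanned by its first $m$ orthonormal eigenvectors. Let $\deg\beta\le k$, and let $Q$ be the orthogonal projection onto a subspace of $\mathcal V$ of codimension at most $b$ in $\mathcal V$. If $k+b<m$, then

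$$
\|M^{1/2}T_\beta Q\|_F^2\ge\sum_{j=k+b+1}^m\lambda_j .
$$

*Proof.* Let $P$ be the orthogonal projection onto $\mathcal V^\perp$. Then $T_\beta(Q+P)T_\beta^*$ is an orthogonal projection whose range has codimension at most $k+b$. By Ky Fan's principle,

$$
\|M^{1/2}T_\beta Q\|_F^2+\|M^{1/2}T_\beta P\|_F^2\ge\sum_{j>k+b}\lambda_j .
$$

Since $M$ is fading, $\|M^{1/2}T_\beta P\|_F^2\le\|M^{1/2}P\|_F^2=\sum_{j>m}\lambda_j$. Subtracting proves the lemma. ∎

*Proof of Theorem 1.* (a) Let $\mathcal V$ be spanned by the first $K$ eigenvectors of $M$. Let $X$ and $X_i$ be the restrictions of $H_G/\delta$ and $H_{G_i}/\delta$ to $\mathcal V$.

Suppose $\sigma_{k+1}(H_G)\le\delta$. The AAK theorem with $N=1$ gives a $\beta$ of degree at most $k$ with $\|S_\beta H_G\|=\|H_GT_\beta\|\le\delta$. So $S=S_\beta$ satisfies $\|S\|\le1$ and $\|SX\|\le1$. Also, $X$ has at most $k$ singular values above $1$, so the range of $Q$ has codimension at most $k$ in $\mathcal V$. By (1) and Lemma 2,

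$$
\sum_i\|SX_iQ\|_F^2=\delta^{-2}\|M^{1/2}T_\beta Q\|_F^2\ge\delta^{-2}\sum_{j=2k+1}^Ks_j^2 .
$$

Lemma 1 with $m=K$ gives (a).

(b) Take $\theta$ from the AAK theorem for $(G_i)_{i\ge1}$, and put $Y_i=H_{G_i}T_\theta$. Then $\sum_iY_i^*Y_i$ has rank at most $n$ and norm at most $s_{k+1}^2$. Each $Y_i$ is a Hankel operator and so has a symmetric matrix. Hence the same two bounds hold for $\sum_iY_iY_i^*$, and we may regard the $Y_i$ as $n\times n$ matrices.

The Gaussian series inequality [30, Theorem 1.5] states that $\mathbb P(\|\sum_ig_iY_i\|>ts)\le2ne^{-t^2/2}$ when both of these sums have norm at most $s^2$. It applies to complex $g_i$ after splitting them into real and imaginary parts. Since the range of $T_\theta$ has codimension at most $k$, we have $\sigma_{k+1}(H_G)\le\|H_GT_\theta\|=\|\sum_ig_iY_i\|$. ∎

## B Proof of Theorem 2

A small loss does not imply a small Hankel singular value, because the residual may have tall, narrow peaks. We handle this in three steps.

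1. We divide the system by the average size of its residual. This is a frequency weighting in the sense of [19].
2. We remove the remaining peaks by an analytic cutoff, and apply Lemmas 1 and 2 to the weighted system.
3. We choose the frozen poles by the AAK theorem and undo the weighting.

The first lemma keeps the large eigenvalues of $M$ from amplifying the error of the cutoff.

**Lemma 3.** If $M$ is fading and $\lambda>0$, then $\widehat M=M(\lambda+M)^{-1}$ is fading. Moreover, $\widehat M\preceq I$ and $\lambda\widehat M\preceq M$.

*Proof.* Diagonalizing $M$ gives the two inequalities and the formula

$$
\langle\widehat Mv,v\rangle=\min_{x\in H^2}\big(\|v-x\|^2+\lambda^{-1}\langle Mx,x\rangle\big).
$$

If $x$ is optimal for $v$, then using $\beta x$ for $\beta v$ shows that $\langle\widehat M\beta v,\beta v\rangle\le\langle\widehat Mv,v\rangle$. ∎

The second lemma is a standard device in the interpolation of Hardy spaces; see [6, 18]. We include its proof, which uses Rubio de Francia's iteration.

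**Lemma 4.** For every nonzero $a\ge0$ in $L^2$, there is an $\alpha\ge a$ with $\|\alpha\|_2\le2\|a\|_2$ and the following property. For every bounded $f\ge0$, there is a $\varphi\in H^\infty$ with

$$
|\varphi|(1+f)\le\sqrt5,\qquad\|(1-\varphi)a\|_2^2\le2\|f\alpha\|_2^2 .
$$

*Proof.* Let a tilde denote harmonic conjugation, which is a contraction on $L^2$. Put $\alpha_0=a$, $\alpha_{j+1}=|\tilde\alpha_j|$, and $\alpha=\sum_j2^{-j}\alpha_j$. Then $\|\alpha\|_2\le2\|a\|_2$ and $|\tilde\alpha|\le2\alpha$.

Define $u=\alpha+i\tilde\alpha$ and $v=f\alpha+i\widetilde{f\alpha}$. These lie in $H^2$ and satisfy $|u|\le\sqrt5\alpha$ and $\|v\|_2^2\le2\|f\alpha\|_2^2$. The function $u+v$ has positive real part in the disk, so it is outer. Hence $\varphi=u/(u+v)$ lies in the Smirnov class.

On the circle, $|u+v|\ge(1+f)\alpha$. This gives $|\varphi|(1+f)\le\sqrt5$, and so $\varphi\in H^\infty$. It also gives $|1-\varphi|a=|v|a/|u+v|\le|v|$. ∎

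*Proof of Theorem 2(a).* We begin with two reductions. First, $\sqrt{\mathcal L_k}$ is $1$-Lipschitz for $\|\cdot\|_\mu$, and $\sqrt{\mathcal F_K}$ is $1$-Lipschitz for $(\mathbb E\|\cdot\|_\mu^2)^{1/2}$. So (3) passes to mean-square limits, and we may assume that (2) is a finite sum of rational systems.

Second, $\mathcal R_k$ is separable. So $\{\mathcal L_k(G)<\delta^2\}$ is an increasing union of events $\mathcal E$ on each of which $\|G-R\|_\mu<\delta$ for a measurable $R\in\mathcal R_k$ taking finitely many values. It suffices to bound $p=\mathbb P(\mathcal E)$ for one such event, and we may assume $p>0$.

**Step 1.** On $\mathcal E$, put $r=G-R$, and let $\beta$ be the Blaschke product of the poles of $R$. Then $\deg\beta\le k$ and $\beta R\in H^\infty$. Fix $\eta>0$, and let $w$ be the deterministic outer function with

$$
|w(z)|^2=\eta+\mathbb E\big[\,|r(z)|^2\mid\mathcal E\,\big]\qquad(|z|=1).
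$$

The right-hand side is bounded above and away from zero, so $w,1/w\in H^\infty$. Moreover,

$$
\|w\|_\mu^2\le\delta^2+\eta\|1\|_\mu^2. \tag{6}
$$

In the rest of the proof, $M=\sum_{i\ge1}H_{G_i/w}^*H_{G_i/w}$. It has finite rank by (1), and so it is fading. Put $m=K+1$ and $d=m-2k$, so that $\kappa=m/d$. Let $\lambda$ be the $m$th eigenvalue of $M$.

**Step 2.** We claim that

$$
p\lambda\le5\cdot10^4\kappa^2. \tag{7}
$$

Assume $\lambda>0$. Let $v_1,\dots,v_m$ be the first $m$ orthonormal eigenvectors of $M$, with span $\mathcal V$. Put $a=(\sum_j|v_j|^2)^{1/2}$, and take $\alpha$ from Lemma 4. Both are deterministic, and $\|\alpha\|_2^2\le4m$.

Let $\Lambda=\sqrt{136\kappa}$. Let $X$ and $X_i$ be the restrictions of $H_{G/w}/\Lambda$ and $H_{G_i/w}/\Lambda$ to $\mathcal V$. On $\mathcal E$, define

$$
f=\frac{|r|}{\Lambda|w|},\qquad Z=\|f\alpha\|_2^2 .
$$

By the choice of $w$, we have $\mathbb E[Z\mid\mathcal E]\le4m/\Lambda^2=d/34$. So $\mathcal E'=\mathcal E\cap\{Z\le d/17\}$ has probability at least $p/2$. We check the hypotheses of Lemma 1 at each outcome in $\mathcal E'$.

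Take $\varphi$ from Lemma 4, and let $S=S_{\beta\varphi}/\sqrt5$. Then $\|S\|\le1$. Since $\beta\varphi R/w\in H^\infty$, we have $S_{\beta\varphi}H_{G/w}=H_{\beta\varphi r/w}$. Therefore

$$
\|SX\|\le\|\varphi f\|_\infty/\sqrt5\le1 .
$$

Next, $X$ is the sum of the restrictions of $H_{R/w}/\Lambda$ and $H_{r/w}/\Lambda$. The first has rank at most $k$. The second has squared Hilbert–Schmidt norm at most $\sum_j\|fv_j\|_2^2=\|fa\|_2^2\le Z$. Hence $\sum_{j>k}\sigma_j(X)^2\le Z$, and the number $b$ of singular values of $X$ above $1$ is at most $k+Z$.

The first $m$ eigenvalues of $\widehat M=M(\lambda+M)^{-1}$ are at least $1/2$, with eigenvectors $v_j$. Lemmas 2 and 3 give

$$
\|\widehat M^{1/2}T_\beta Q\|_F^2\ge\frac{m-k-b}2\ge\frac{d-Z}2\ge\frac{8d}{17}.
$$

On the other hand, $\widehat M\preceq I$ gives

$$
\|\widehat M^{1/2}T_\beta T_{1-\varphi}Q\|_F^2\le\|(1-\varphi)a\|_2^2\le2Z\le\frac{2d}{17}.
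$$

By the triangle inequality, $\|\widehat M^{1/2}T_{\beta\varphi}Q\|_F^2\ge2d/17$. Using (1) and $M\succeq\lambda\widehat M$, we obtain

$$
\sum_i\|SX_iQ\|_F^2=\frac{\|M^{1/2}T_{\beta\varphi}Q\|_F^2}{5\Lambda^2}\ge\frac{2\lambda d}{85\Lambda^2}.
$$

Lemma 1 now yields $p\lambda\le340\Lambda^2\kappa=46240\kappa^2$, which proves (7).

**Step 3.** Apply the AAK theorem, with $K$ in place of $k$, to the rational systems $P_-(G_i/w)$. We obtain a deterministic $\theta$ of degree at most $K$ and functions $E_i$ with $\theta G_i/w-E_i\in H^\infty$ and $\sum_i|E_i|^2\le\lambda$. Multiplying by $w$ shows that $S_\theta G_i=P_-(wE_i)$. Since $G_i-\bar\theta S_\theta G_i\in\mathcal K_\theta$ and $|\theta|=1$ on the circle,

$$
\mathcal F_K(G-G_0)\le\sum_{i\ge1}\|P_-(wE_i)\|_\mu^2\le\gamma^2\lambda\|w\|_\mu^2 .
$$

Combining this with (6) and (7) and letting $\eta\to0$ proves (3).

Finally, (3) says that $\mathbb P(\mathcal L_k<x)\le x/x_0$, where $x_0=\mathcal F_K(G-G_0)/(5\cdot10^4\gamma^2\kappa^2)$. Integrating $\mathbb P(\mathcal L_k\ge x)$ over $[0,x_0]$ gives $\mathbb E\mathcal L_k\ge x_0/2$, which is (4). ∎

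*Proof of Theorem 2(b).* Write $G$ with real coefficients, and let $G'$ be an independent copy. Then $G^c=(G+iG')/\sqrt2$ is circular with the same $G_i$ for $i\ge1$. So its centered part has the same frozen loss as $G-G_0$. Also, $\mathcal L_{2k}(G^c)\le\mathcal L_k(G)+\mathcal L_k(G')$. Applying (4) to $G^c$, with $2k$ and $6k$ in place of $k$ and $K$, gives

$$
\mathcal F_{6k}(G-G_0)\le C\gamma^2\,\mathbb E\mathcal L_k(G).
$$

It remains to approximate the mean. Fix $\theta$ of degree at most $6k$, and put $e=\mathbb E\operatorname{dist}_\mu(G-G_0,\mathcal K_\theta)^2$. Choose one outcome at which

$$
\mathcal L_k(G)+\operatorname{dist}_\mu(G-G_0,\mathcal K_\theta)^2\le\mathbb E\mathcal L_k+e .
$$

Given $\eta>0$, let $\beta$ encode the poles of a model in $\mathcal R_k$ whose loss at this outcome is within $\eta$ of the optimum. Since $G_0=G-(G-G_0)$ and $\mathcal K_{\beta\theta}\supseteq\mathcal K_\beta+\mathcal K_\theta$,

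$$
\operatorname{dist}_\mu(G_0,\mathcal K_{\beta\theta})^2\le2(\mathbb E\mathcal L_k+e+\eta).
$$

The centered part adds at most $e$ to the expected squared distance. Letting $\eta\to0$ and optimizing over $\theta$, we get $\mathcal F_{7k}(G)\le2\,\mathbb E\mathcal L_k+3\mathcal F_{6k}(G-G_0)$. Since $\gamma\ge1$, this proves (b). ∎

## C Proof of Theorem 3

Theorem 2 reduces the energy of the target to the order of the optimal loss. After that, an additive error suffices. The next lemma says that if trained poles capture a noticeable share of the energy, then so do frozen ones. In this section, $\|\cdot\|=\|\cdot\|_2$ on functions.

**Lemma 5.** For every Gaussian system $G$ in $H^2_-$ and all integers $k,J\ge1$, there is a $\theta$ of degree at most $2J$ with

$$
\mathbb E\|G\|^2-\mathbb E\mathcal L_k(G)\le C\big(\mathbb E\|G\|^2-\mathbb E\|S_\theta G\|^2\big)+C\sqrt{k/J}\;\mathbb E\|G\|^2 .
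$$

*Proof.* For $u\in H^2_-$ and $|\zeta|<1$, put $Du(\zeta)=\frac{d}{d\zeta}u(1/\zeta)$. Let $dA$ be normalized area on the disk. Comparing coefficients gives

$$
Du(\zeta)=\Big\langle u,\frac z{(z-\bar\zeta)^2}\Big\rangle,\qquad\langle u,R\rangle=\int Du\,\overline{DR}\,\ln|\zeta|^{-2}\,dA. \tag{8}
$$

Pekarskii's inequality [23] states that $\|f'\|_{H^{2/3}}\le Ck\|f\|_{H^2}$ for every rational $f$ of degree at most $k$ with no poles in the closed disk. We apply it to $f(\zeta)=R(1/\zeta)$, where $R\in\mathcal R_k$.

Let $f^*$ and $(f')^*$ be the nontangential maximal functions. Along each radius, $|f'|\le\min\{(f')^*,Cf^*/(1-|\zeta|)\}$. So the radial integral of $|f'|(1-|\zeta|)^{-1/2}$ is at most $C\sqrt{f^*(f')^*}$. Hölder's inequality and the maximal theorem then give

$$
\int|DR|\,(1-|\zeta|)^{-1/2}dA\le C\|f'\|_{H^{2/3}}^{1/2}\|f\|_{H^2}^{1/2}\le C\sqrt k\,\|R\|. \tag{9}
$$

Take a Whitney covering of the unit disk by disks $\Delta_j$ with centers $\zeta_j$ and radii $\ell_j/4$, where $\ell_j=1-|\zeta_j|$, such that the concentric disks $3\Delta_j$ have bounded overlap. Define

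$$
x_j(u)=\ell_j^{3/2}\sup_{2\Delta_j}|Du|,\qquad y_j(u)^2=\ell_j\int_{2\Delta_j}|Du|^2dA .
$$

Then $y_j\le Cx_j$. The sub-mean-value inequality, together with (8) and (9), gives

$$
\sum_jx_j(u)^2\le C\|u\|^2,\qquad\sum_jx_j(R)\le C\sqrt k\|R\|,\qquad|\langle G,R\rangle|\le C\sum_jy_j(G)x_j(R).
$$

If $\|R\|\le1$, the first two bounds imply that $(x_j(R))_j$ has $\ell^{4/3}$ norm at most $Ck^{1/4}$.

Put $m_j=\mathbb Ey_j(G)^2$, so that $\sum_jm_j\le C\,\mathbb E\|G\|^2$. Let $\mathcal J$ index the $J$ largest $m_j$. Since $\mathcal R_k$ is closed under scalar multiplication, Hölder's inequality gives

$$
\|G\|^2-\mathcal L_k(G)=\sup_{R\in\mathcal R_k,\ \|R\|\le1}|\langle G,R\rangle|^2\le C\sum_{j\in\mathcal J}y_j(G)^2+C\sqrt k\Big(\sum_{j\notin\mathcal J}y_j(G)^4\Big)^{1/2}.
$$

Because $y_j(G)$ is a Hilbert norm of a Gaussian vector, $\mathbb Ey_j(G)^4\le3m_j^2$. For $j\notin\mathcal J$, we have $m_j\le C\,\mathbb E\|G\|^2/J$. So the last term has expectation at most $C\sqrt{k/J}\,\mathbb E\|G\|^2$.

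For $j\in\mathcal J$, choose a deterministic $b_j\in2\Delta_j$ with $m_j\le C\ell_j^3\,\mathbb E|DG(b_j)|^2$. Let $\theta$ have a double zero at each $\bar b_j$, and let $\Pi$ be the orthogonal projection onto $\mathcal K_\theta$. By (8), $DG(b_j)=D(\Pi G)(b_j)$. Hence

$$
\sum_{j\in\mathcal J}m_j\le C\,\mathbb E\sum_jx_j(\Pi G)^2\le C\,\mathbb E\|\Pi G\|^2=C\big(\mathbb E\|G\|^2-\mathbb E\|S_\theta G\|^2\big).\qquad∎
$$

*Proof of Theorem 3.* Put $L=\mathbb E\mathcal L_k(G)$. If $L=0$, Theorem 2(b) suffices. Otherwise, it gives a $\theta_0$ of degree at most $7k$ such that $G^{(1)}=S_{\theta_0}G$ satisfies $\mathbb E\|G^{(1)}\|^2\le CL$.

For $t=1,\dots,T$, apply Lemma 5 to the Gaussian system $G^{(t)}$ to obtain $\theta_t$, and put $G^{(t+1)}=S_{\theta_t}G^{(t)}$. The energies $\mathbb E\|G^{(t)}\|^2$ are nonincreasing, so at some step $t\le T$ they drop by at most $CL/T$.

Each $S_\theta$ is a contraction. It commutes with every $S_\beta$, so it maps $\mathcal R_k$ into itself. Hence $\mathcal L_k(G^{(t)})\le\mathcal L_k(G)$, and Lemma 5 gives

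$$
\mathbb E\|G^{(t)}\|^2\le L+C\big(1/T+\sqrt{k/J}\big)L .
$$

The left-hand side equals $\mathbb E\operatorname{dist}(G,\mathcal K_\theta)^2$ for $\theta=\theta_0\cdots\theta_{t-1}$, whose degree is at most $7k+2TJ$. Taking $T$ of order $1/\epsilon$ and $J$ of order $k/\epsilon^2$ finishes the proof. ∎

## D Proof of Theorem 4

For a centered random system, $\mathcal F_K$ is at least the sum of the covariance eigenvalues beyond the $K$th, because $\dim\mathcal K_\theta\le K$.

(a) Fix distinct $a_1,\dots,a_k$ in the open disk. For $0<\eta\le1$ and independent standard complex Gaussians $g_j,g_j'$, let

$$
G^{(\eta)}=\sum_{j=1}^k\Big(\frac{g_j}{z-a_j}+\frac{\eta g_j'}{(z-a_j)^2}\Big),\qquad R=\sum_{j=1}^k\frac{g_j}{z-a_j-\eta g_j'/g_j}.
$$

At $\eta=1$, both the covariance and $M$ have rank $2k$. For general $\eta$, each dominates $\eta^2$ times its value at $1$. So $\mathcal F_{2k-1}\ge c\eta^2$ and $s_{2k}\ge c\eta$, with $c>0$ independent of $\eta$.

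Almost surely, for small $\eta$, we have $R\in\mathcal R_k$ and $\|G^{(\eta)}-R\|_\infty=\mathcal O(\eta^2)$. Thus $\sigma_{k+1}=\mathcal O(\eta^2)$ and $\mathcal L_k=\mathcal O(\eta^4)$. Dropping the double poles bounds $\mathcal L_k/\eta^2$ by an integrable variable that does not depend on $\eta$. By dominated convergence, $\mathbb E\mathcal L_k=o(\eta^2)$.

(b) For $1\le j\le N$, let $e_j=\sqrt{1-\rho^2}/(z-\rho e^{2\pi ij/N})$. These are unit vectors in $\mathcal R_1$ whose Gram matrix tends to $I$ as $\rho\to1$. Take $q=\lfloor1/\epsilon\rfloor$, $N=kq$, and $G=\sum_jg_je_j$ with complex $g_j$. Then $\mathcal F_K\ge N-K-o(1)$.

Split the indices into $k$ groups of size $q$, and keep the largest term of each group. The maximum of $q$ independent standard exponential variables has mean at least $\ln(q+1)\ge\ln(1/\epsilon)$. Hence $\mathbb E\mathcal L_k\le N-k\ln(1/\epsilon)+o(1)$. The hypothesis now forces

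$$
K\ge k\ln(1/\epsilon)-\epsilon N\ge k(\ln(1/\epsilon)-1).
$$

(c) Take $N=3K$ and $G=\pm e_J$, with a uniform sign and an independent uniform index $J$. Then $\mathcal L_1(G)=0$ and $\mathcal F_K\ge2/3-o(1)$ as $\rho\to1$. ∎

## E Proof of Corollary 5

The bilinear transform carries continuous-time Hankel operators to discrete ones by unitary maps that do not depend on the system [11]. So we may compute $M$ on $L^2(0,\infty)$.

Let $p_j$ be the orthonormal Legendre polynomials on $[0,1]$, with $p_j(1)=\sqrt{2j+1}$, and let $\Pi_n$ be the projection onto the first $n$ of them. Integration by parts gives $(xp_j)'=-\sum_l\mathbf A_{jl}p_l$. Hence $(e^{t\mathbf A}\mathbf B)_j=e^{-t}p_j(e^{-t})$, as in [14].

For $v\in L^2(0,\infty)$, put $f(x)=v(-\ln x)$ and $f_y(x)=f(x/y)\mathbf 1_{\{x\le y\}}$. A change of variables gives

$$
\langle Mv,v\rangle=\int_0^1\|\Pi_nf_y\|^2\frac{dy}y,\qquad\|f_y\|^2=y\|f\|^2,\qquad\|v\|^2=\int_0^1|f(x)|^2\frac{dx}x,
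$$

where the norms of $f$ and $f_y$ are taken in $L^2(0,1)$. Thus $\langle Mv,v\rangle\le\|f\|^2\le\|v\|^2$, and $s_1\le1$.

Let $k=\lfloor n/27\rfloor$ and $K=3k\le n/9$. Take $f$ in the span of $\sin(2\pi jx)\mathbf 1_{[1/2,1]}(x)$ for $1\le j\le K$. For $y\ge1/2$, we have $\|f_y'\|\le4\pi K\|f_y\|$. Legendre's equation $-(x(1-x)p_j')'=j(j+1)p_j$ gives

$$
\|f_y-\Pi_nf_y\|^2\le\frac1{n^2}\int_0^1x(1-x)|f_y'|^2dx\le\frac{4\pi^2K^2}{n^2}\|f_y\|^2\le\frac12\|f_y\|^2 .
$$

Integrating over $y\in[1/2,1]$ shows that $\langle Mv,v\rangle\ge\|f\|^2/4\ge\|v\|^2/8$ on a $K$-dimensional space. Therefore $s_K^2\ge1/8$.

Theorem 1(a) now gives $\mathbb P(\sigma_{k+1}\le2\epsilon)\le384\epsilon^2$, and Theorem 1(b) gives $\mathbb P(\sigma_1>2\sqrt{\ln n})\le2/n$. Outside these two events, $\sigma_{k+1}/\sigma_1>\epsilon/\sqrt{\ln n}$. Since $k+1>n/27$, the corollary follows. ∎
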